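# The Lipschitz Cost of Sum Pooling: An Inverse Ackermann Hierarchy for Permutation Invariant Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel, Hordan, Lawrence, Syed and Dym showed that Deep Sets, Sumformers and bi-Lipschitz invariant models approximate $\alpha$-Hölder functions with essentially as few parameters as unconstrained ReLU networks. We ask whether these approximations can also be made equally stable, as measured by the product of the Lipschitz constants of the layers. For $0<\alpha<1$ and accuracy $\epsilon$, a bi-Lipschitz model needs a product of order $\epsilon^{1-1/\alpha}$.

We show that sum pooling needs more, and determine how much more. With $r$ rounds of pooling on $n\ge 2^r$ points, and a sufficiently large fixed latent dimension, the optimal product is $\epsilon^{1-1/\alpha}\,2^{\Theta(\lambda_r(1/\epsilon))}$. Here $\lambda_1\asymp\log$, $\lambda_2\asymp\log\log$, $\lambda_3\asymp\log^*,\dots$ is the inverse Ackermann hierarchy. The lower bound holds for one explicit function, for layers of any size and activation, and for Transformers whose attention is not too sharp. The extra factor disappears after $\Theta(\log n)$ rounds.

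**Keywords:** Deep Sets, Approximation Rates, Lower Bounds, Lipschitz Stability, Inverse Ackermann Function.

## 1 Introduction

Deep Sets, the model $\rho(\sum_i\Phi(x_i))$, can approximate every continuous permutation invariant function of $n$ points in $[0,1]^d$ (Zaheer et al., 2017). Siegel et al. (2026) made this quantitative. For $n\ge4$, they proved that latent dimension $2nd+1$ and about $\epsilon^{-nd/2\alpha}$ parameters suffice for $\alpha$-Hölder targets. They obtained the same rate for Sumformers (Alberti et al., 2023), Transformers and bi-Lipschitz invariant models, and asked whether a finer analysis would reveal gaps between equivariant models.

Their Deep Sets construction is very sensitive. The inner network takes values exponentially large in $\epsilon^{-d/\alpha}$, and the outer network reads every digit of the pooled sum. In contrast, a bi-Lipschitz encoder changes distances only by a constant factor. The purpose of this paper is to determine how much of this sensitivity can be removed, and how much is forced by sum pooling.

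### 1.1 Main Results

We first describe the results informally. We consider networks that pool $r$ times, summing at most $M$ features each time. Deep Sets is the case $r=1$. We rescale the inner maps to be $1$-Lipschitz, and call the Lipschitz constant of the outer map the *budget*. Every such model needs a budget of order at least $\epsilon^{1-1/\alpha}$, and bi-Lipschitz models attain this. The *overhead* of an architecture is its optimal budget divided by $\epsilon^{1-1/\alpha}$.

**First result: lower bounds.** At latent dimension $2nd+1$, the overhead of Deep Sets is at least $c\,\epsilon^{-1/(7\alpha)}$. Thus no choice of networks, of any size, makes the Deep Sets theorem of Siegel et al. as stable as a bi-Lipschitz model. For $r\le\log_2 n$ rounds and any fixed $M$, the overhead is at least $c\,2^{c\lambda_r(1/\epsilon)}$.

**Second result: matching upper bounds.** For $\alpha<1$, we construct networks with overhead at most $C\,2^{C\lambda_r(1/\epsilon)/M}$. Consequently, while $r\le\log_2n$, one more round achieves what no fixed increase of the latent dimension can.

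**Third result: the end of the hierarchy.** For $\alpha<1$, the overhead is bounded once $r\ge2\lceil\log_2 n\rceil+2$. So the restriction $r\le\log_2n$ is necessary up to a factor of about two.

*Table 1: Summary for $0<\alpha<1$ as $\epsilon\to0$. The first four rows assume $n\ge2^r$.*

| Rounds | Overhead for large fixed $M$ | Least $M$ with bounded overhead |
|---|---|---|
| $r=1$ | $(1/\epsilon)^{\Theta(1)}$ | $\Theta(\log\frac1\epsilon)$ |
| $r=2$ | $(\log\frac1\epsilon)^{\Theta(1)}$ | $(\log\log\frac1\epsilon)^{1-o(1)}$ |
| $r=3$ | $2^{\Theta(\log^*(1/\epsilon))}$ | $\Theta(\log^*\frac1\epsilon)$ |
| $r\ge4$ | $2^{\Theta(\lambda_r(1/\epsilon))}$ | $\Theta(\lambda_r(1/\epsilon))$ |
| $r\ge2\lceil\log_2n\rceil+2$ | $\Theta(1)$ | $\Theta(1)$ |

**Discussion and Future Work.** The budget measures sensitivity to errors in the pooled features. It can be larger than the Lipschitz constant of the end-to-end function. We do not claim that the optimal budget and the optimal parameter count can be attained together, and our upper bounds need $M$ larger than $2nd+1$. For $\alpha=1$ we prove only the lower bounds. A factor $\log M$ in the exponent for $r=2$, and the factor two in the number of rounds, remain open.

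### 1.2 Related Work

**Stability of multiset models.** Amir et al. (2023) showed that a single sum of features is not a bi-Lipschitz embedding of multisets, whereas sorting provides one (Balan et al., 2022). Davidson and Dym (2025) computed Hölder exponents in expectation for particular random networks. Our bounds concern the best possible encoder at a given accuracy, and the encoder may depend on the target.

**Lower bounds for pooling.** Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension needed for universality. Zweig and Bruna (2022) separate Deep Sets from pairwise models with analytic activations. Bhattacharyya (2026) proves lower bounds for stacked Deep Sets with noisy sums by counting the bits that the sums carry. Our lower bounds also hold when the model is universal and a single round carries enough bits to describe the input.

**Origins of the techniques.** Our lower bound iterates a version of the cube lemma of Hilbert (1892), using the complementation step of Prouhet (1851). The upper bounds use shifted grids, as in Kolmogorov (1957) and Siegel et al. (2026), and a sum over scales, as in Assouad (1983). Cancelling known interference by modular arithmetic goes back to Tomlinson (1971). Hashing a short list of candidates is familiar from interactive communication (Orlitsky, 1990). Inverse Ackermann depth hierarchies are known for superconcentrators and for circuits computing codes (Dolev et al., 1983; Gál et al., 2013). We know of no earlier one for pooling networks.

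### 1.3 Paper Structure

Section 2 defines the model. Section 3 proves the lower bounds, Section 4 proves the matching upper bounds, and Section 5 treats logarithmically many rounds.

## 2 Preliminaries

**Notation.** All norms are maximum norms and logarithms have base two. We write $F^{(k)}$ for the $k$-th iterate of $F$. Throughout, $n\ge2$ and $\Omega=[0,1]^d$. Positive constants $c,C,M_0,\epsilon_0$ may depend on $n,d,r,\alpha$, but from now on never on $M$ or $\epsilon$. We always assume $0<\epsilon\le\epsilon_0$.

**Regularity.** A *point set* is a tuple $X=(x_1,\dots,x_n)$ of points of $\mathbb R^d$, counted with multiplicity. Put
$$d_G(X,Y)=\min_{\pi\in S_n}\max_i\|x_i-y_{\pi(i)}\|.$$
Let $\mathcal H_\alpha$ be the class of $f:\Omega^n\to\mathbb R$ with $|f(X)-f(Y)|\le d_G(X,Y)^\alpha$.

**Definition 1.** An *$r$-round encoder of width $M$* is a map $E=E_r$, where $E_0$ is the empty vector and
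$$E_t(X)=\Big(E_{t-1}(X),\ \sum_{i=1}^n\Phi_t\big(x_i,E_{t-1}(X)\big)\Big).\tag{1}$$
Each $\Phi_t$ is $1$-Lipschitz and has at most $M$ output coordinates. Let $L_r(M,\epsilon)$ be the infimum of all $L$ such that every $f\in\mathcal H_\alpha$ is uniformly within $\epsilon$ of some $\rho\circ E$ with $\rho$ being $L$-Lipschitz. The *overhead* is $\Lambda_r(M,\epsilon)=\epsilon^{1/\alpha-1}L_r(M,\epsilon)$.

This covers $r-1$ equivariant layers $h_i\mapsto\Psi_t(h_i,\sum_j\phi_t(h_j))$ followed by a Deep Sets readout, since each hidden state is a function of $(x_i,E_t(X))$. The hidden states may have any dimension. After rescaling them and the sums, $L$ is at most the product of $\max\{1,\mathrm{Lip}\}$ over the component maps.

**Decoders.** We obtain outer maps from the extension formula of McShane (1934).

**Lemma 2.** *Suppose a map $E$ satisfies $d_G(X,Y)^\alpha\le\epsilon+L\|E(X)-E(Y)\|$ on $\Omega^n$. Then every $f\in\mathcal H_\alpha$ is within $\epsilon/2$ of $\rho\circ E$ for some $L$-Lipschitz $\rho$.*

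*Proof.* Take $\rho(s)=\epsilon/2+\inf_Y\big(f(Y)+L\|s-E(Y)\|\big)$. At $s=E(X)$, the infimum lies between $f(X)-\epsilon$ and $f(X)$. ∎

Since $u^\alpha\le\epsilon+\epsilon^{1-1/\alpha}u$ for $u\ge0$, any bi-Lipschitz encoder attains budget $O(\epsilon^{1-1/\alpha})$.

On a compact set, a scalar $L$-Lipschitz function $\phi$ is a uniform limit of finite minima $\min_y(\phi(y)+L\|\cdot-y\|)$. These are $L$-Lipschitz ReLU networks. Lemma 2 leaves an error of $\epsilon/2$ to spare, so all our upper bounds hold with ReLU networks as $\Phi_t$ and $\rho$.

**The Ackermann hierarchy.** On the positive integers, define $F_0(p)=p+1$ and $F_{t+1}(p)=F_t^{(p)}(p)$. Thus $F_1(p)=2p$, $F_2(p)=p2^p$, and $F_3(p)$ is a tower of height $\Theta(p)$. Set
$$\lambda_r(x)=\min\{p\ge1:F_r(p)\ge\log x\}.$$
Each $F_t$ is increasing, and $F_{t+1}\ge F_t$. For integers $t,a\ge1$, induction on $t$ gives
$$F_t(ap)\ge aF_t(p),\qquad\text{and hence}\qquad\lambda_t(x^a)\le a\lambda_t(x).\tag{2}$$

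## 3 Lower Bounds for Permutation Invariant and Equivariant Models

### 3.1 Lower Bounds for Deep Sets

The basic obstruction is that two distant points can exchange a small displacement while barely changing the sum.

**Proposition 3.** *For $0<\alpha\le1$ and $M\ge1$, we have $\Lambda_1(M,\epsilon)\ge c\,\epsilon^{-\lfloor n/2\rfloor d/(\alpha M)}$.*

For $M=2nd+1$, the exponent is at least $1/(7\alpha)$, and tends to $1/(4\alpha)$ as $n\to\infty$.

*Proof.* Let $\delta=(4\epsilon)^{1/\alpha}$ and $h=\lfloor n/2\rfloor$. Write each point of $\delta\mathbb Z^d$ as $a+\delta\xi$, with $a\in2\delta\mathbb Z^d$ and $\xi\in\{0,1\}^d$. For a point set in this grid, take its lexicographically largest pair $(a,\xi)$ and set $f=4\epsilon\xi_1$. Distinct grid multisets are at least $\delta$ apart, so McShane's formula extends $f$ to a member of $\mathcal H_\alpha$.

Suppose $\rho(\sum_i\Phi(x_i))$ approximates $f$ within $\epsilon$ with budget $L$. For each $h$-element subset $A$ of $(2\delta\mathbb Z^d\cap[0,\frac12]^d)\setminus\{0\}$, put
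$$v(A)=\sum_{a\in A}\big(\Phi(a+\delta e_1)-\Phi(a)\big)\in[-h\delta,h\delta]^M.$$
There are at least $c\delta^{-hd}$ such subsets. So two of them satisfy $\|v(A)-v(A')\|\le C\delta^{1+hd/M}$.

Delete their common elements, and pad $(A+\delta e_1)\cup A'$ and $A\cup(A'+\delta e_1)$ with copies of the origin. The two pooled sums differ by $v(A)-v(A')$, while the values of $f$ differ by $4\epsilon$. Hence $2\epsilon\le CL\delta^{1+hd/M}$. ∎

### 3.2 Lower Bounds for Several Rounds

With several rounds, the features adapt to the input, so the exchange must be hidden from all rounds at once. Our target is
$$f_\alpha(X)=g_\alpha\big(\max_i x_{i,1}\big).$$
Here $g_1(u)=u$. For $\alpha<1$, we use the Takagi-type function
$$g_\alpha(u)=c_\alpha\sum_{l\ge0}\beta^{-l\alpha}\operatorname{dist}(\beta^lu,\mathbb Z),$$
where $\beta$ is an even integer with $\beta^{1-\alpha}\ge3$, and $c_\alpha>0$ is chosen so that $f_\alpha\in\mathcal H_\alpha$.

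**Theorem 4.** *Let $0<\alpha\le1$, $n\ge2^r$ and $M\ge1$. Put $\mu=M$ if $r\ne2$, and $\mu=M\log(2M)$ if $r=2$. If $E$ is an $r$-round encoder of width $M$ and $\rho\circ E$ approximates $f_\alpha$ within $\epsilon$, then*
$$\operatorname{Lip}(\rho)\ge c\,\epsilon^{1-1/\alpha}\,2^{c\lambda_r(1/\epsilon)/\mu}.\tag{3}$$

The idea is to find a combinatorial cube on which the features of the first round are affine. All pairs of opposite vertices then have the same sum. We treat such a pair as one particle and repeat the argument for the next round.

**Lemma 5.** *Let $W_0,\dots,W_h$ be finite sets and $G:\prod_iW_i\to\mathbb Z^M$. Suppose that changing coordinate $i$ changes $G$ by at most $D_i$, and that*
$$|W_i|>\prod_{l<i}|W_l|^2(2D_l+1)^M\quad\text{for all }i.$$
*Then there are $u_i^0\ne u_i^1$ in $W_i$ and vectors $v,v_0,\dots,v_h$ such that*
$$G(u_0^{\omega_0},\dots,u_h^{\omega_h})=v+\sum_i\omega_iv_i\quad\text{for all }\omega\in\{0,1\}^{h+1}.$$

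*Proof.* The case $h=0$ is trivial. For $h\ge1$, apply the induction hypothesis to $G(\cdot,u)$ for each $u\in W_h$, and record $(u_l^0,u_l^1,v_l)_{l<h}$. Each $v_l$ is an integer vector of norm at most $D_l$, so there are fewer than $|W_h|$ possible records. Take $u_h^0\ne u_h^1$ with the same record, and let $v_h$ be the difference of their constant terms. ∎

**Lemma 6.** *Let $n\ge2^r$. There is a positive integer $b\le C\mu$ such that the following holds for every integer $\kappa\ge1$. Let $\psi_t:\mathbb Z\times\mathbb Z^{(t-1)M}\to\mathbb Z^M$ be $2^\kappa$-Lipschitz in the first argument, for $1\le t\le r$. Define $\tilde E_t$ from these maps as in (1). Then there are $n$-tuples $X,Y$ of integers in $[0,2^{F_r(b\kappa)})$ such that $\tilde E_r(X)=\tilde E_r(Y)$, $\max X$ is even, and $\max Y=\max X+1$.*

*Proof.* **Blocks of digits.** Put $B=2(r+6)M$, $A_0(p)=p+1$ and $A_t(p)=A_{t-1}^{(Bp)}(p)$. Let $p_i^t=A_t^{(i)}(\kappa)$. Divide the binary digit positions into *$t$-blocks*: block $0$ is $[0,\kappa)$, and block $i\ge1$ is $[p_{i-1}^t,p_i^t)$. For $t,i\ge1$, the $i$-th $t$-block is a union of $Bp_{i-1}^t$ consecutive $(t-1)$-blocks.

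Set $T_r=\kappa$ and $T_{t-1}=A_t(T_t)$. By downward induction, $T_t=p_{h_t}^t$ for some $h_t\ge0$. Then $T_{t-1}=p_{h_t+1}^t$, and $h_r=0$.

**The particles.** For $t=0,\dots,r$ and $\omega\in\{0,1\}^{h_t+1}$, we construct a tuple $P_t(\omega)$ of $2^t$ integers in $[0,2^{T_0})$ with three properties.

1. In each entry, the digits in $t$-block $i\le h_t$ depend only on $\omega_i$, and differ for its two values. The digits in block $0$ represent $0$ or $1$.
2. The strings of digits in positions $\ge T_t$ do not depend on $\omega$, and are different for different entries.
3. The map $\tilde E_t$ takes a single value $\sigma_t$ on all inputs formed from any $2^{r-t}$ tuples of the family $P_t$ and $n-2^r$ zeros.

For $t=0$, take the single integer $\omega_0+\sum_{i\ge1}\omega_i2^{\kappa+i-1}$.

Suppose $P_{t-1}$ is given, and write $p_i=p_i^t$. Group its binary arguments according to the $t$-blocks. This identifies its domain with $W_0\times\dots\times W_{h_t+1}$, where $|W_0|=2$ and $|W_i|=2^{Bp_{i-1}}$ for $i\ge1$. In particular, $|W_i|\le2^{p_i}$. Define
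$$G(u)=\sum_{x\in P_{t-1}(u)}\psi_t(x,\sigma_{t-1}).$$
Changing $u_i$ changes each entry by less than $2^{p_i}$. So it changes $G$ by at most $D_i=2^{r+\kappa+p_i}$, and $2D_i+1\le2^{(r+4)p_i}$. Since $p_{l+1}\ge2p_l$, for $i\ge1$ we have
$$\prod_{l<i}|W_l|^2(2D_l+1)^M\le2^{(r+6)M\sum_{l<i}p_l}<2^{Bp_{i-1}}=|W_i|.$$

Lemma 5 gives a cube on which $G$ is affine. Denote its vertices by $u(\omega')$, for $\omega'\in\{0,1\}^{h_t+2}$. With $\bar\omega$ the bitwise complement of $\omega$, define
$$P_t(\omega)=\big(P_{t-1}(u(\omega,0)),\ P_{t-1}(u(\bar\omega,1))\big).$$
Property 1 holds because $u_i^0\ne u_i^1$. For property 2, entries coming from different entries of $P_{t-1}$ differ in positions $\ge T_{t-1}$, and the two copies of one entry differ in $t$-block $h_t+1$. For property 3, every input in question has $\tilde E_{t-1}=\sigma_{t-1}$. Each tuple $P_t(\omega)$ then contributes $2v+\sum_iv_i$ to the $t$-th sum, whatever $\omega$ is.

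Pad $P_r(0)$ and $P_r(1)$ with zeros. They have the same encoding. By properties 1 and 2, their maxima are $y$ and $y+1$ in some order, with $y$ even.

**The size of $T_0$.** Let $\gamma=1+\lceil2\log B\rceil$, so that $\gamma\le B$. We claim that for $t\ge1$,
$$A_t(p)\le F_t(B^2p)\le F_t^{(\gamma)}(p).$$
The second inequality follows from $F_t(p)\ge2p$. The first holds for $A_1(p)=(B+1)p$, and it passes from $t$ to $t+1$ because $A_{t+1}(p)\le F_t^{(\gamma Bp)}(p)\le F_{t+1}(B^2p)$.

For $r=1$, we have $T_0\le F_1(B\kappa)$. For $r\ge2$, we have
$$T_0=A_1\circ\dots\circ A_r(\kappa)\le A_{r-1}^{(2B\kappa)}(\kappa).$$
If $r=2$, this is at most $F_2(2\gamma B\kappa)$. If $r\ge3$ and $p\ge B$, then $B^2p\le p2^p\le F_{r-1}(p)$, so $A_{r-1}(p)\le F_{r-1}^{(2)}(p)$. Therefore $T_0\le F_{r-1}^{(4B\kappa)}(B\kappa)\le F_r(4B\kappa)$. ∎

*Proof of Theorem 4.* We first choose $\delta\asymp\epsilon^{1/\alpha}$ such that
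$$|g_\alpha(u+\delta)-g_\alpha(u)|\ge4\epsilon\quad\text{for all }u\in2\delta\mathbb Z.$$
For $\alpha=1$, take $\delta=4\epsilon$. For $\alpha<1$, take $\delta=\beta^{-l}/2$. The terms of the series with index above $l$ vanish at both points, and term $l$ changes by $\beta^{-l\alpha}/2$. The earlier terms change by at most $\delta\sum_{j<l}\beta^{j(1-\alpha)}\le\beta^{-l\alpha}/4$. So we take the largest $l$ with $c_\alpha\beta^{-l\alpha}\ge16\epsilon$.

Let $N=1/\delta$, $\kappa=\lfloor(\lambda_r(N)-1)/b\rfloor$ and $K=2^\kappa$. We claim that there are point sets on the segment $[0,N\delta]e_1$ with
$$|f_\alpha(X)-f_\alpha(Y)|\ge4\epsilon,\qquad\|E(X)-E(Y)\|\le C\delta/K.\tag{4}$$
If $\kappa=0$, put all points at the origin and move one to $\delta e_1$. This works because $E$ is $n^r$-Lipschitz.

If $\kappa\ge1$, then $2^{F_r(b\kappa)}<N$. Pad each $\Phi_t$ to $M$ coordinates, and apply Lemma 6 to
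$$\psi_t(x,s)=\big\lfloor(K/\delta)\,\Phi_t(\delta xe_1,\delta s/K)\big\rfloor.$$
These maps are $K$-Lipschitz in the integer $x$. Identify $x$ with the point $\delta xe_1$. The rounding errors $\zeta_t=\|\tilde E_t-(K/\delta)E_t\|$ satisfy $\zeta_0=0$ and $\zeta_t\le n(\zeta_{t-1}+1)$. Hence $\zeta_r\le(2n)^r$, and (4) follows.

By (4), $\operatorname{Lip}(\rho)\ge cK\epsilon/\delta$. Finally, $\kappa\ge\lambda_r(N)/b-2$, and $\lambda_r(N)\ge c\lambda_r(1/\epsilon)$ by (2). ∎

### 3.3 Lower Bounds for Sumformers and Transformers

We now let each point use its own weights in the sum. Start from $z_i^0=x_i$. Obtain $z_i^t$ by appending to $z_i^{t-1}$ the $M$ numbers
$$n\sum_j\operatorname{softmax}_j\!\big(a_{t,l}(z_i^{t-1},z_j^{t-1})\big)\,\Phi_{t,l}(z_j^{t-1}),\qquad l=1,\dots,M,$$
where each $\Phi_{t,l}$ is $1$-Lipschitz. The output at point $i$ is $\rho(z_i^r)$. After rescaling, this covers Transformers with $r$ attention layers and total value dimension $M$ per layer. Constant scores $a_{t,l}$ give stacked Sumformers, as well as the Transformer constructed by Siegel et al.

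**Corollary 7.** *Let $n>2^r$ and $0<\theta\le1$. Suppose that, on the states that occur, the scores are $\Gamma$-Lipschitz in their second argument, with $\Gamma\le\epsilon^{-(1-\theta)/\alpha}$. If all outputs approximate $f_\alpha$ within $\epsilon$, then (3) holds, with constants also depending on $\theta$.*

*Proof.* Let $E$ be the encoder (1) with the same maps $\Phi_t$. For a point set of diameter at most $\Delta$, put $\zeta_t=\max_i\|z_i^t-(x_i,E_t(X))\|$.

The states $z_j^{t-1}$ have diameter at most $\Delta'=\Delta+2\zeta_{t-1}$. So every softmax weight is at least $(1-\Gamma\Delta')/n$, and the weights are within $2\Gamma\Delta'$ of uniform in $\ell_1$. The values being averaged also have diameter at most $\Delta'$. Thus
$$\zeta_t\le n\zeta_{t-1}+2n\Gamma(\Delta+2\zeta_{t-1})^2.$$
If $\Gamma\Delta\le1$, induction gives $\zeta_r\le C\Gamma\Delta^2$.

Repeat the proof of Theorem 4 with $N=\epsilon^{-\theta/(3\alpha)}$, and take $\Delta=N\delta$. Then $\Gamma\delta\le CN^{-3}$, so $\Gamma\Delta\le1$ and $\zeta_r\le C\delta/N\le C\delta/K$. Since $n>2^r$, both point sets in (4) contain the origin. Its two final states differ by at most $C\delta/K$, while its two outputs differ by at least $2\epsilon$. ∎

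## 4 Matching Upper Bounds

**Theorem 8.** *Let $0<\alpha<1$ and $r\ge1$. For all $M\ge M_0$,*
$$\Lambda_r(M,\epsilon)\le C\,2^{C\lambda_r(1/\epsilon)/M}.$$

Together with Theorem 4, this gives the following.

**Corollary 9.** *Let $0<\alpha<1$ and $n\ge2^r$, and fix a sufficiently large $\Lambda$. As $\epsilon\to0$, the least $M$ with $\Lambda_r(M,\epsilon)\le\Lambda$ is $\Theta(\lambda_r(1/\epsilon))$ if $r\ne2$. If $r=2$, it lies between constant multiples of $\lambda_2(1/\epsilon)/\log\lambda_2(1/\epsilon)$ and $\lambda_2(1/\epsilon)$.*

In the proof, the first $r-1$ rounds produce a short list of locations where the points can be, and the last round reports which of them are occupied. We work at large scales in $\mathbb R^d$ and rescale at the end.

A *$\tau$-fiber* of $E$ is a family $\mathcal F$ of point sets with $\operatorname{diam}E(\mathcal F)\le\tau$. A $\tau$-fiber of $E_t$ is also one of $E_{t-1}$. Let $\operatorname{pts}(\mathcal F)\subset\mathbb R^d$ be the set of all points occurring in members of $\mathcal F$. Let $\mathcal N(S)$ be the least number of sets of diameter at most one that cover $S$. Then $S$ meets at most $2^d\mathcal N(S)$ cubes of any grid of side at least two.

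### 4.1 Preliminaries I: Sending Labels at All Scales in One Round

Let $E$ be an encoder with $(x_i,E(X))\in\mathbb R^\nu$, and put $Q=2n\nu+1$. Given scales $w_0<w_1<\cdots$ and a shift $q\in\{0,\dots,Q-1\}$, a *$(j,q)$-cell* is a half-open cube of the grid $w_j(\mathbb Z^\nu+\frac qQ\mathbf 1)$. We write cells as $U\times V$ with $U\subset\mathbb R^d$.

The *core* of a cell consists of its points at distance at least $w_j/(2Q)$ from its complement. The shift $q$ is *good* for $X$ at scale $j$ if every $(x_i,E(X))$ lies in the core of a $(j,q)$-cell. Each real coordinate rules out at most one shift. So at every scale, any two point sets have a common good shift.

**Lemma 10.** *Let $0<\eta\le1/4$. There are integers $p_*,C_*$, depending only on $n,\nu,\eta$, with the following property. Suppose $w_0\ge2^{p_*}$, $w_{j+1}\ge w_j^{1+\eta}$ and $a\ge1$. Give each $(j,q)$-cell an integer label in $[0,w_j^a]$. Then one more round, of width at most $C_*a$, extends $E$ to an encoder $E'$ such that, whenever $q$ is good for $X$ and $Y$ at scale $j$ and*
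$$\|E'(X)-E'(Y)\|\le w_j^{1-2\eta},$$
*the vectors $E(X),E(Y)$ lie in the same cube $V$, and the points of $X$ and $Y$ receive the same multiset of labels.*

*Proof.* We take $p_*$ large enough for each estimate below. Distinct cores are at least $w_j/Q>w_j^{1-2\eta}$ apart in any coordinate in which their cells differ. This gives the assertion about $V$. For the labels, we first use only the scales $j\le J$.

**One coordinate.** Fix $q$ and a real number $g(\mathcal C)$ for each cell $\mathcal C$. Put $m_j=w_j^{1-\eta}$ and
$$\phi_j(z)=\sum_{(j,q)\text{-cells }\mathcal C}c_{\mathcal C}\min\Big\{1,\frac{2Q}{w_j}\operatorname{dist}(z,\mathbb R^\nu\setminus\mathcal C)\Big\}.$$
For $j=J,J-1,\dots,0$, choose $c_{\mathcal C}\in[0,m_j)$ so that
$$\sum_{l=j}^J\phi_l\equiv m_jg(\mathcal C)\pmod{m_j}\quad\text{at the center of }\mathcal C.$$
Since $\operatorname{Lip}(\phi_j)\le2Qw_j^{-\eta}$, the sum $\phi=\sum_j\phi_j$ has Lipschitz constant at most $4Qw_0^{-\eta}\le1$.

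On the core of a $(j,q)$-cell, $\phi_j$ is constant. The coarser terms together differ from their value at the center by at most $2Qw_jw_{j+1}^{-\eta}\le2Qm_jw_j^{-\eta^2}$. The finer terms, if any, total at most $2m_{j-1}\le2m_jw_j^{-\eta^2}$. Thus, on this core,
$$\operatorname{dist}\big(\phi/m_j-g(\mathcal C),\mathbb Z\big)\le4Qw_j^{-\eta^2}.\tag{5}$$

**Encoding the labels.** Let $b_j=\lceil w_j^{\eta^2/2}\rceil$. For a label $\ell$, each of $\ell,\ell^2,\dots,\ell^n$ has at most $2an/\eta^2+1$ digits in base $b_j$. We use one coordinate $\phi$ for each shift, each power and each digit position, taking $g(\mathcal C)$ to be that digit divided by $nb_j$. This uses at most $C_*a$ coordinates.

Suppose $q$ is good for $X$ and $Y$, and their multisets of labels differ. By Newton's identities, one of the first $n$ power sums differs, and therefore so does one of the digit sums. The two corresponding sums of $g$ are distinct multiples of $1/(nb_j)$ in $[0,1)$. By (5), the two sums of $\phi$ differ by at least
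$$m_j\Big(\frac1{nb_j}-8nQw_j^{-\eta^2}\Big)\ge2w_j^{1-2\eta}.$$

Finally, subtract the value at the origin from each coordinate, which leaves these differences unchanged. By the Arzelà–Ascoli theorem, a subsequence converges as $J\to\infty$. The limit is $1$-Lipschitz and has the same separation property at every scale. ∎

### 4.2 Preliminaries II: The Last Round

**Lemma 11.** *Let $0<\alpha<1$ and $\eta=(1-\alpha)/4$, and let $E,p_*,C_*$ be as in Lemma 10. Let $\kappa\ge p_*$ and $N=2^\kappa\epsilon^{-1/\alpha}$. Suppose that for every $w\ge2^\kappa$, every $w$-fiber $\mathcal F$ of point sets in $[0,N]^d$ satisfies $\mathcal N(\operatorname{pts}(\mathcal F))\le w^a$. Then, after adding one round of width at most $C_*(a+d)$ and rescaling, every $f\in\mathcal H_\alpha$ can be approximated within $\epsilon/2$ with budget $2^\kappa\epsilon^{1-1/\alpha}$.*

*Proof.* Use the scales $w_j=2^{\kappa(1+\eta)^j}$. For each $j,q,V$, the point sets in $[0,N]^d$ with $E(X)\in V$ form a $w_j$-fiber. Their points meet at most $w_j^{a+d}$ cubes $U$. Give these cells $U\times V$ distinct positive labels, label the others zero, and apply Lemma 10.

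For $X,Y$ in $[0,N]^d$, put $\Delta=\|E'(X)-E'(Y)\|$. Take the least $j$ with $\Delta\le w_j^{1-2\eta}$. For a common good shift, $X$ and $Y$ occupy the same cubes with the same multiplicities, so $d_G(X,Y)\le w_j$. If $j>0$, then $\Delta>w_{j-1}^{1-2\eta}\ge w_j^\alpha$. In all cases,
$$d_G(X,Y)^\alpha\le2^{\alpha\kappa}+\Delta.$$
The rescaled map $X\mapsto E'(NX)/N$ is again an encoder. It satisfies the hypothesis of Lemma 2 with $L=N^{1-\alpha}\le2^\kappa\epsilon^{1-1/\alpha}$. ∎

### 4.3 Proof of Theorem 8

Each round enlarges, by one level of the Ackermann hierarchy, the windows in which the list of possible locations is short.

**Lemma 12.** *For every $t\ge0$, there are a $t$-round encoder $E_t$ and a constant $a_t$, both depending only on $n,d,t$, such that*
$$\mathcal N(\operatorname{pts}(\mathcal F)\cap S)\le2^{a_tp}$$
*for every integer $p\ge1$, every $2^p$-fiber $\mathcal F$ of $E_t$, and every $S\subset\mathbb R^d$ of diameter at most $2^{F_{t+1}(p)}$.*

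*Proof.* For $t=0$, take $a_0=2d$. Suppose $E_{t-1}$ is given. We use Lemma 10 with $\eta=1/4$ and $w_j=2^{p_j}$, where $p_0=p_*$ and $p_{j+1}=F_t(p_j)\ge2p_j$.

**The labels.** Fix $j,q,V$. Call $U$ *active* if it meets $\operatorname{pts}(E_{t-1}^{-1}(V))$. The cubes within distance $w_{j+1}$ of a given cube lie in a union of $5^d$ sets of diameter $w_{j+1}=2^{F_t(p_j)}$. Since $E_{t-1}^{-1}(V)$ is a $2^{p_j}$-fiber, at most $10^dw_j^{a_{t-1}}$ of these cubes are active.

We can therefore label the active cubes greedily, with at most $w_j^{a_{t-1}+4d}$ labels, so that active cubes within distance $w_{j+1}$ of each other have different labels. Label the other cubes zero. Let $E_t$ be the encoder given by Lemma 10.

**One scale.** Let $\mathcal F$ be a $w_j^{1/2}$-fiber of $E_t$, and let $\operatorname{diam}S\le w_{j+1}$. For each $q$, the members of $\mathcal F$ for which $q$ is good share one cube $V$ and one multiset of $n$ labels. Each label belongs to at most one active cube meeting $S$. Hence
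$$\operatorname{pts}(\mathcal F)\cap S\text{ is covered by }Qn\text{ sets of diameter at most }w_j.\tag{6}$$

**Many scales.** Let $p,\mathcal F,S$ be as in the statement, and take the least $j$ with $p_j\ge2p$. Then
$$p_{j+p}=F_t^{(p)}(p_j)\ge F_{t+1}(p).$$
Apply (6) successively at the scales $j+p-1,\dots,j$. This covers $\operatorname{pts}(\mathcal F)\cap S$ by $(Qn)^p$ sets of diameter at most $w_j$.

Put $p'=\max\{2p,p_*\}$. By minimality of $j$, we have $p_j\le F_t(p')$. The induction hypothesis, applied with $p'$ inside each of these sets, gives
$$\mathcal N(\operatorname{pts}(\mathcal F)\cap S)\le(Qn)^p\,2^{a_{t-1}p'}\le2^{a_tp}$$
for a suitable $a_t$. ∎

*Proof of Theorem 8.* Take $E_{r-1}$ from Lemma 12, and $p_*$ as in Lemma 11. For an integer $m\ge1$, put
$$\kappa=\max\Big\{p_*,\ \Big\lceil\frac{2\lceil1/\alpha\rceil\lambda_r(1/\epsilon)}{m}\Big\rceil\Big\},\qquad N=2^\kappa\epsilon^{-1/\alpha}.$$
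By (2), $F_r(m\kappa)\ge2\log\epsilon^{-1/\alpha}$. Also $F_r(m\kappa)\ge2\kappa$. Averaging gives $F_r(m\kappa)\ge\log N$.

For $w\ge2^\kappa$, apply Lemma 12 with $p=\lceil m\log w\rceil$ and $S=[0,N]^d$. This verifies the hypothesis of Lemma 11 with $a=2ma_{r-1}$. The last round has width at most $Cm$, the earlier rounds have constant width, and the overhead is at most $2^\kappa$. Take $m=\lfloor M/C\rfloor$. ∎

## 5 Bounded Overhead with Logarithmically Many Rounds

The proof of Theorem 4 doubles the number of points in each round. We now show that exponentially many points are needed.

**Theorem 13.** *Let $0<\alpha<1$, $r\ge2\lceil\log n\rceil+2$ and $M\ge M_0$. Then $\Lambda_r(M,\epsilon)\le C$.*

The proof locates smaller and smaller clusters by a majority argument. For $0\le k<n$, let $R_k(x,X)$ be the least radius of a closed ball around $x$ containing more than $k$ points of $X$. Put
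$$\operatorname{pts}_k(\mathcal F,\tau)=\{x:\ x\in X\text{ and }R_k(x,X)\le\tau\text{ for some }X\in\mathcal F\}.$$
We say that $E$ is *$k$-locating* if, for some $a$, every $\tau\ge2$ and every $\tau$-fiber satisfy $\mathcal N(\operatorname{pts}_k(\mathcal F,\tau))\le\tau^a$.

**Lemma 14.** *For $1\le k<n$, two more rounds turn a $k$-locating encoder $E$ into a $\lfloor k/2\rfloor$-locating encoder.*

*Proof.* Write $k'=\lfloor k/2\rfloor$. Both rounds use Lemma 10 with $\eta=1/4$ and $w_{j+1}=w_j^2$, where $w_0\ge16$ is a sufficiently large power of two.

**First round.** For each $j,q,V$, give distinct positive labels to the cubes $U$ that meet $\operatorname{pts}_k(E^{-1}(V),w_j^5)$, and label the others zero. There are at most $2^dw_j^{5a}$ positive labels. Call the resulting encoder $E'$.

Suppose $\tau\ge w_0$, $\|E'(X)-E'(Z)\|\le\tau$, $x\in X$ and $R\ge\max\{R_k(x,X),\tau^8\}$. Choose $j$ with $w_j^2\le R<w_j^4$, so that $\tau\le w_j^{1/2}$. Every $x'\in X$ within distance $R$ of $x$ has $R_k(x',X)\le2R\le w_j^5$, and hence has a positive label. By Lemma 10, these points can be matched injectively to points of $Z$, each moving by at most $\sqrt R$.

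In particular, if $R=R_k(x,X)\ge2\tau^8$, then the match $z\in Z$ of $x$ satisfies
$$\|z-x\|\le\sqrt R,\qquad R/2\le R_k(z,Z)\le3R/2.\tag{7}$$
For the upper bound, the matching gives $R_k(z,Z)\le R+2\sqrt R$. If the lower bound failed, we could match from $Z$ to $X$ with radius $R/2$. This would place more than $k$ points of $X$ within $R/2+2\sqrt R<R$ of $x$, which is impossible.

**Second round.** For each $j,q$ and each $V$ meeting the image of $E'$, fix a point set $Z_V=(z_1,\dots,z_n)$ with $E'(Z_V)\in V$. The label of $U\times V$ records two things:

- the set of $i$ for which $U$ meets the ball of radius $R_k(z_i,Z_V)/2$ around $z_i$;
- the grid index of $U$ in $\mathbb Z^d$, modulo $w_j^{16}$.

There are at most $2^nw_j^{16d}$ labels, and the remaining cells may be labelled arbitrarily. Call the resulting encoder $E''$.

Let $\mathcal F$ be a $\tau$-fiber of $E''$ with $\tau\ge w_0$. Suppose $x\in X\in\mathcal F$ and $y\in Y\in\mathcal F$ satisfy $R_{k'}(x,X)\le\tau$ and $R_{k'}(y,Y)\le\tau$. Write $D=\|x-y\|$ and $R=R_k(x,X)$. We claim that
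$$D\le R/8\quad\Longrightarrow\quad D\le\tau^{32}.\tag{8}$$

Suppose instead that $\tau^{32}<D\le R/8$. Choose $j$ with $w_j^8<D\le w_j^{16}$, so that $\tau\le w_j^{1/2}$. For a common good shift, $X$ and $Y$ share a cube $V$ and a multiset of labels. Since $\|E'(X)-E'(Z_V)\|\le w_j$ and $R\ge2w_j^8$, some $z_i\in Z_V$ satisfies (7). Call a label *marked* if it records $i$.

A point with a marked label lies within $\sqrt R+3R/4+w_j<R$ of $x$. So the common multiset has at most $k$ marked labels. On the other hand, every point within $\tau$ of $x$ or $y$ lies within $\sqrt R+R/8+\tau\le R/4$ of $z_i$, and so has a marked label.

The cluster of $X$ around $x$ and the cluster of $Y$ around $y$ each have more than $k/2$ points. They must therefore share a label. The two grid indices concerned are congruent modulo $w_j^{16}$ and differ by at most $(D+2\tau)/w_j+1<w_j^{16}$, so they are equal. Then $D\le w_j+2\tau<w_j^8$, a contradiction. This proves (8).

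**Counting.** Fix $Z\in\mathcal F$, and choose a witness $X$ for each $x\in\operatorname{pts}_{k'}(\mathcal F,\tau)$. The points with $R_k(x,X)\le2\tau^8$ are covered by $(2\tau^8)^a$ sets of diameter one, since $E$ is $k$-locating.

Assign each remaining $x$ to a point of $Z$ by (7). If $x$ and $y$ are assigned to the same point, then $R_k(y,Y)\le3R$, where $R=R_k(x,X)$. Thus $\|x-y\|\le3\sqrt R\le R/8$, and (8) applies. The remaining points therefore lie in $n$ sets of diameter at most $\tau^{32}$.

This gives a polynomial bound for $\tau\ge w_0$. The range $2\le\tau<w_0$ follows by increasing the exponent. ∎

*Proof of Theorem 13.* The one-round encoder $\sum_ix_i$ is $(n-1)$-locating, because $R_{n-1}(x,X)\le\tau$ places $x$ within $\tau$ of the mean. Apply Lemma 14 a total of $\lceil\log n\rceil$ times. We obtain a $0$-locating encoder with $2\lceil\log n\rceil+1$ rounds, depending only on $n$ and $d$.

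Since $\operatorname{pts}_0(\mathcal F,\tau)=\operatorname{pts}(\mathcal F)$, Lemma 11 applies with $\kappa=p_*$ for every $\epsilon$. It adds one round and gives overhead at most $2^{p_*}$. Any further rounds can use $\Phi_t=0$. ∎
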